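# Sophistication and Coordination in Learning Logit Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian players who know that their opponents are also learning reach equilibrium in games where naive learners cycle. This paper asks whether they owe their success to sophistication or to a common prior. We study finite games played by myopic players with logit payoff shocks and privately known additive payoff terms. Each player has a smooth product prior and takes it to be common. If the priors may in fact differ, sophisticated learning has the same local stability criterion as fictitious play. A hyperbolic equilibrium that is stable for fictitious play can be reached, with probability near one, from an open set of priors. One that is unstable is reached with probability zero, except from a negligible set of priors. We extend the criterion to players who share a false but regular theory of the game, and show that some such theory makes a regular equilibrium locally learnable if and only if its index is $+1$. *Journal of Economic Literature* Classification Numbers: C72, C73, D83.

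## 1. Introduction

Models of Bayesian learning in games are of two kinds. A naive player treats his opponents as a fixed random device, as in fictitious play. A sophisticated player knows that they too are optimizing and learning, and uses their actions to infer their payoffs (Jordan, 1991; Kalai and Lehrer, 1993). Jordan (1993) set the two side by side. Naive learning is unstable in his three-person game of matching pennies, whereas sophisticated expectations approach equilibrium in every finite game. He had two reservations about the sophisticated process. Strategies need not converge when expectations do, and the process demands a great deal of both sophistication and implicit coordination.

The second reservation names two different demands. Sophistication means understanding how the opponents reason. Coordination means starting from exactly the same prior. This paper keeps the first and drops the second. We find that the advantage in local stability over naive learning then disappears entirely.

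The game is finite, with any number of players and strategies. Players are myopic and observe all past actions. Each privately knows an additive payoff to each of his own strategies, as in Section 2 of Jordan (1993), and the rest of the payoff function is commonly known. Following Fudenberg and Kreps (1993) we add transitory private shocks, which we take to be logit. Priors are products of smooth positive densities. Section 2 shows that with a common prior, sophisticated forecasts and strategies both approach the equilibrium set almost surely.

Section 3 contains the main result. Each player reasons as before and takes his prior to be common, but the priors may differ. A hyperbolic equilibrium is then locally learnable by sophisticated players if and only if it is locally learnable by naive players, that is, if and only if it is stable for fictitious play. In the unstable case convergence has probability zero for all priors outside a set that is both meager and null. The reason is that a small disagreement between sophisticated players evolves by the *inverse* of the matrix that governs fictitious play, and a matrix is stable exactly when its inverse is.

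Section 4 applies this to Jordan's game with small shocks. A common prior gives convergence with probability one. Generic priors, however close together, give disagreement that does not die out, and even the empirical frequencies fail to converge. Section 5 shows that a false theory of the game can do better than the true one. Among regular equilibria, those that some shared regular theory makes locally learnable are exactly those of index $+1$.

The stability criterion for fictitious play with shocks is due to Benaïm and Hirsch (1999); see also Hofbauer and Hopkins (2005). Nyarko (1998) proves convergence without a common prior, under absolute continuity conditions on beliefs about play. His players take their differences into account, whereas ours are unaware of them. The negative results of Foster and Young (2001) and Hart and Mas-Colell (2003) rest on the absence of transitory shocks and on uncoupledness, respectively, and neither applies here.

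The closest work is that of Murooka and Yamamoto (2023, 2025). Their players learn an unknown state using biased models of the data and misjudge each other's biases, and an arbitrarily small bias can destroy correct learning. The idea that a small unrecognized difference of views can be self-amplifying is theirs. Frick *et al.* (2020) find a related fragility in social learning. Our sophisticated players have the correct model and differ only in their priors, and our contribution is to determine which equilibria survive.

One technical point distinguishes the proof. Everyone sees the same data, so sampling noise does not directly move the players apart, and the usual nonconvergence theorem (Pemantle, 1990) does not apply. We use a coupling argument on the space of posterior densities instead.

## 2. Learning with a Common Prior

**2.1. The Game.** There are $n\ge2$ players. Player $j$ has $d_j+1\ge2$ pure strategies, which we identify with the origin and the unit vectors of $\mathbb R^{d_j}$. Put $d=\sum_jd_j$. Let $S\subset\mathbb R^d$ be the set of pure profiles and let $\Delta$, its convex hull, be the set of mixed profiles. In period $t$ player $j$ receives
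$$g_j(s)+\theta_j\cdot s_j+\varepsilon_{jt}(s_j).$$
The *type* $\theta_j\in\mathbb R^{d_j}$ is fixed and private. The shocks are independent standard Gumbel variables, privately observed before play. Smaller shocks are represented by scaling up the other payoffs.

Let $u_j(p)\in\mathbb R^{d_j}$ list the expected gains in $g_j$ from playing each unit vector instead of the origin, when the others play $p$. The map $u=(u_j)$ is polynomial, and $u_j$ does not depend on $p_j$. Define
$$L(x)=\sum_j\log\Big(1+\sum_m e^{x_{jm}}\Big),\qquad q=\nabla L .$$
A myopic player of type $\theta_j$ who expects $p$ plays, on average over his shock, the mixed strategy $q_j(\theta_j+u_j(p))$. We have $\nabla^2L(x)=\Sigma(q(x))$, where $\Sigma(p)$ is the covariance matrix of $s$ under the mixed profile $p$. The matrix $\Sigma(p)$ is polynomial in $p$, is positive definite for interior $p$, and vanishes at $p=0$.

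The true type profile is $\theta^*$. An *equilibrium* is a solution of $p=q(\theta^*+u(p))$, that is, a logit equilibrium (McKelvey and Palfrey, 1995). Types are believed to lie in a compact box $\Theta$ whose interior contains $\theta^*$ and $\theta^*+u(\Delta)$.

**2.2. Beliefs and Theories.** Let $\mathcal F$ be the space of $C^2$ functions $f(\theta)=\sum_jf_j(\theta_j)$ on $\Theta$, modulo constants, with norm $\|f\|=\max|\nabla f|+\max\|\nabla^2f\|$. It is a separable Banach space. A *belief* $f\in\mathcal F$ stands for the product distribution $\mu_f$ with density proportional to $e^f$. We identify $w\in\mathbb R^d$ with the function $\theta\mapsto w\cdot\theta$ in $\mathcal F$.

A *theory* is a polynomial map $v:\mathbb R^d\to\mathbb R^d$. It asserts that when everyone expects $e$, type $\theta_j$ plays $q_j(\theta_j+v_j(e))$. A *forecast* for the belief $f$ is a solution $e\in\Delta$ of
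$$e=\Psi(f,e):=\int q(\theta+v(e))\,\mu_f(d\theta). \tag{2.1}$$
Brouwer's theorem provides at least one. Put $\Lambda(e)=-L(\,\cdot+v(e))\in\mathcal F$. Under the theory, the log likelihood of the profile $s$ is $s+\Lambda(e)$, up to a constant.

**2.3. Learning Processes.** The players share a theory $v$. Player $i$ has a prior $f^i_1\in\mathcal F$ and a *selection rule*, which picks a forecast $e^i_t$ for his current belief $f^i_t$ after each finite history. The profile $s_t$ is drawn from the mixed profile $p_t$, and beliefs follow Bayes' rule:
$$p_{it}=q_i\big(\theta_i^*+u_i(e^i_t)\big),\qquad f^i_{t+1}=f^i_t+s_t+\Lambda(e^i_t). \tag{2.2}$$
The $i$th factor of player $i$'s belief represents what he thinks the others believe about him.

Learning is *naive* if $v=0$. Each opponent is then thought to draw independently from a fixed unknown distribution. Learning is *sophisticated* if $v=u$. Then (2.1) describes a Bayesian equilibrium of the stage game, and each player follows the process of Jordan (1991), with shocks, as though his prior and selection rule were common.

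We use repeatedly the martingale strong law, by which $\sum_{r<t}(s_r-p_r)=o(t)$ almost surely. The *long-run disagreement* is
$$\bar\delta=\limsup_{t\to\infty}\ \max_{i,j}|e^i_t-e^j_t|.$$

**2.4. THEOREM.** *There is a constant $C$, independent of the priors and selection rules, such that under sophisticated learning, almost surely, for each $i$,*
$$\limsup_{t\to\infty}\big|e^i_t-q(\theta^*+u(e^i_t))\big|\le C\bar\delta .$$
*In particular, with a common prior and selection rule, forecasts and strategies approach the equilibrium set almost surely.*

*Proof.* By (2.2),
$$\nabla f^i_t(\theta^*)=\nabla f^i_1(\theta^*)+\sum_{r<t}(s_r-p_r)+\sum_{r<t}\big(p_r-q(\theta^*+u(e^i_r))\big).$$
Each term of the last sum has norm at most $C_0\max_j|e^j_r-e^i_r|$ for a constant $C_0$. Hence for any $\gamma>C_0\bar\delta$ we eventually have $|\nabla f^i_t(\theta^*)|\le\gamma t$.

Choose $c>0$ with $\nabla^2L\ge2cI$ on $\Theta+u(\Delta)$. Eventually $\nabla^2f^i_t\le-ctI$, and so
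$$f^i_t(\theta)-f^i_t(\theta^*)\le-4t\gamma^2/c\qquad\text{whenever }|\theta-\theta^*|\ge4\gamma/c .$$
On the ball of radius $1/t$ about $\theta^*$ this difference is bounded below, because $\|f^i_t\|=O(t)$. The posterior probability that $|\theta-\theta^*|\ge4\gamma/c$ therefore tends to zero. Since $q$ is Lipschitz, (2.1) gives the inequality.

With a common prior and selection rule, $\bar\delta=0$ and $p_t=q(\theta^*+u(e^i_t))$. The last assertion follows from the compactness of $\Delta$. ∎

**2.5. Remarks.** Under any theory, if all forecasts converge to an equilibrium $p^*$, then so do the strategies. By the strong law, the joint frequencies then converge almost surely to the product distribution $p^*$. Thus when the equilibrium is unique, sophisticated learning with a common prior and selection rule escapes all three of Jordan's problems.

## 3. Learning with Uncoordinated Priors

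**3.1. Definitions.** Fix an equilibrium $p^*$ and a theory $v$, and put
$$H=\Sigma(p^*),\qquad B=H\,Du(p^*),\qquad A=H\,Dv(p^*).$$
Thus $B$ is the true response of play to expectations and $A$ is the perceived response. A matrix is *positive stable* if all its eigenvalues have positive real part.

The equilibrium is *regular* if $\det(I-B)\ne0$, and the sign of this determinant is its *index*. It is *hyperbolic* if $I-B$ has no eigenvalue with real part zero. It is *stable for fictitious play* if $I-B$ is positive stable. This is linear stability for $\dot p=q(\theta^*+u(p))-p$, the mean dynamics of fictitious play with shocks.

The theory is *regular at* $p^*$ if $I-A$ is invertible and
$$\theta^\circ=\theta^*+u(p^*)-v(p^*)$$
is interior to $\Theta$. The point $\theta^\circ$ is the type profile by which the theory explains $p^*$. The naive theory is always regular, and the sophisticated theory is regular at every regular equilibrium.

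**3.2. Definitions.** A subset of $\mathcal F$ is *negligible* if it is covered by countably many closed sets, each of which is null for every Gaussian measure of full support. A negligible set is meager, so its complement is dense.

The equilibrium $p^*$ is *learnable* under $v$ if for each $\varepsilon>0$ there is a nonempty open set $U\subset\mathcal F$ with the following property. If each player has a prior in $U$ and always selects a forecast nearest to $p^*$, then all forecasts converge to $p^*$ with probability at least $1-\varepsilon$. It is *learnable with a common prior* if this holds whenever the players take the same prior from $U$.

The equilibrium is *unlearnable* under $v$ if there is $\delta>0$ with the following property. Fix any priors and selection rules for players $2,\dots,n$. Then for every prior of player 1 outside a negligible set, and every selection rule of his,
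$$\limsup_{t\to\infty}\ \max_i|e^i_t-p^*|\ge\delta\quad\text{almost surely.} \tag{3.1}$$
No equilibrium is both learnable and unlearnable.

**3.3. THEOREM.** *Let the theory $v$ be regular at the equilibrium $p^*$.*

(a) *If $I-A$ and $(I-A)^{-1}(I-B)$ are both positive stable, then $p^*$ is learnable.*

(b) *If either matrix has an eigenvalue with negative real part, then $p^*$ is unlearnable.*

(c) *If the second matrix is positive stable, then $p^*$ is learnable with a common prior.*

The proof is given in the appendix.

**3.4. COROLLARY.** *A hyperbolic equilibrium that is stable for fictitious play is learnable under both naive and sophisticated learning. Every other hyperbolic equilibrium is unlearnable under both. In contrast, under sophisticated learning every regular equilibrium is learnable with a common prior.*

*Proof.* For naive learning the two matrices are $I$ and $I-B$. For sophisticated learning they are $I-B$ and $I$. ∎

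**3.5. Remarks.** Hyperbolicity excludes little. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\Sigma(p)Du(p)$. The product $\prod_{a,b}(\lambda_a+\lambda_b-2)$ is a polynomial in $p$. It is nonzero at $p=0$ and vanishes at every nonhyperbolic equilibrium. Its zeros form a null set, and the smooth map $p\mapsto q^{-1}(p)-u(p)$ carries the interior zeros to a null set of types. So for every $g$ and almost every $\theta^*$, all equilibria are hyperbolic.

Theorem 3.3 has a simple informal explanation. Near $p^*$, on the time scale $\log t$, forecasts move approximately by
$$\dot e^i=(I-A)^{-1}(p-e^i).$$
A naive player moves his forecast toward what he sees. A sophisticated player attributes a surprise to types, and then computes the effect of those types on equilibrium. With a common prior this is Newton's method, $\dot e=-(e-p^*)$, which converges locally whatever $B$ is. But the term $p$ cancels from the difference of two forecasts, leaving
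$$\dot e^i-\dot e^j=-(I-B)^{-1}(e^i-e^j).$$
Sophistication therefore transfers any instability of fictitious play from the common forecast to the disagreement.

When the players face no selection problem, the priors need not start near the truth.

**3.6. COROLLARY.** *Suppose that learning is sophisticated, every belief has a unique forecast, and the equilibrium $p^*$ is unique and hyperbolic.*

(a) *If $p^*$ is stable for fictitious play, then for every $f\in\mathcal F$ the probability that all forecasts converge to $p^*$ tends to one as all priors tend to $f$.*

(b) *Otherwise there is $\delta'>0$ such that, for any priors of players $2,\dots,n$ and every prior of player 1 outside a negligible set, $\bar\delta\ge\delta'$ almost surely.*

*Proof.* (a) We use Lemma A.3 and its notation. Under the common prior $f$, Theorem 2.4 and (2.2) give $x_t/t\to0$ almost surely. Given $\varepsilon$, choose $t\ge T$ such that $\|x_t\|<\rho_1t$ with probability greater than $1-\varepsilon$.

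The forecast is continuous in the belief, since it is unique, has a closed graph and lies in a compact set. There are finitely many histories before date $t$, so the same probability bound holds for all priors near $f$. By Lemma A.3, convergence then has probability at least $1-2\varepsilon$.

(b) Take $\delta$ from (3.1). By uniqueness, $|e-q(\theta^*+u(e))|$ is bounded away from zero on $\{e\in\Delta:|e-p^*|\ge\delta/2\}$. Now apply Theorem 2.4. ∎

## 4. Three-Person Matching Pennies

**4.1. Definitions.** In Jordan's game each player chooses 0 or 1. Player 1 wins by matching player 2, player 2 by matching player 3, and player 3 by differing from player 1. Let a win pay $k>0$ and a loss $-k$, so that large $k$ means small shocks. Take $\theta^*=0$ and $\Theta=[-5k,5k]^3$. With $p^*=(\frac12,\frac12,\frac12)$ and $J(x_1,x_2,x_3)=(x_2,x_3,-x_1)$, we have $u(p)=4kJ(p-p^*)$.

**4.2. THEOREM.** *Suppose that learning in this game is sophisticated.*

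(a) *With any common prior, forecasts and strategies converge to $p^*$ almost surely.*

(b) *If $k<2$, the probability of this convergence tends to one as the priors approach any common prior.*

(c) *If $k>2$, there is $\delta'>0$ with the following property. For any priors of players 2 and 3 and every prior of player 1 outside a negligible set, almost surely $\bar\delta\ge\delta'$, and neither the strategy profile nor the vector of marginal frequencies converges.*

*Proof.* Equation (2.1) reads $e_1=\psi_1(e_2)$, $e_2=\psi_2(e_3)$, $e_3=\psi_3(e_1)$, where $\psi_1,\psi_2$ increase and $\psi_3$ decreases. Thus $x-\psi_1(\psi_2(\psi_3(x)))$ has slope at least one, and the forecast is unique. The same argument shows that $p^*$ is the only equilibrium.

Since $H=I/4$, we have $B=kJ$, with eigenvalues $-k$ and $k(1\pm\mathrm i\sqrt3)/2$. Theorem 2.4 and Corollary 3.6 now give everything except the last clause of (c).

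Convergence of strategies implies convergence of frequencies. So consider a path on which the strong law holds and the marginal frequencies converge to some $\bar p$. It suffices to show that $\bar\delta=0$ on this path.

Each marginal posterior eventually has a log density with second derivative at most $-ct$, for some $c>0$. Its variance is then at most $1/(ct)$ (Brascamp and Lieb, 1976). One observation changes $\psi_j(x)$ by the covariance of its integrand with the likelihood, divided by the mean likelihood. Both functions are uniformly Lipschitz, and the likelihood is bounded away from zero. The change is therefore $O(1/t)$, uniformly in $x$.

The functions $\psi_j$ are uniformly Lipschitz, so the slope bound gives $e^i_{t+1}-e^i_t=O(1/t)$, and hence $p_{t+1}-p_t=O(1/t)$. By Hardy's Tauberian theorem, a sequence with such increments converges if its averages do. Thus $p_t\to\bar p$, and by (2.2) $u_i(e^i_t)$ converges for each $i$.

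Fix $i$, and suppose that $u_j(e^i_t)\to\bar u$ for some $j$. The $j$th summand of $f^i_t/t$ then converges uniformly to
$$\bar p_j\theta_j-\log(1+e^{\theta_j+\bar u}).$$
The maximizer of this function solves $q_j(\theta_j+\bar u)=\bar p_j$, and lies in $[-4k,4k]$ because $|u_j|\le2k$. The posterior concentrates there, so $e^i_{jt}\to\bar p_j$. Consequently $u_{j-1}(e^i_t)$ converges, with indices taken modulo 3. Starting at $j=i$ and going around the cycle gives $e^i_t\to\bar p$. Hence $\bar\delta=0$. ∎

**4.3. Remarks.** The bound $\delta'$ does not shrink as the priors come together. The divergence can be slow, however. In the linear approximation of 3.5, disagreement grows like $t^\kappa$ with $\kappa=(k/2-1)/(k^2-k+1)$.

Now let the players share the theory $v=u/k$, so that each believes the stakes of the others to be 1. Then $A=J$. The eigenvalues of $I-J$ have real parts $2,\frac12,\frac12$, and those of $(I-J)^{-1}(I-kJ)$ all have real part $(1+k)/2$. By Theorem 3.3, $p^*$ is learnable for every $k$. For $k>2$, then, players who ignore the strategic interaction fail, players who assess it correctly fail, and players who suitably underestimate it can succeed.

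## 5. Learning with a False Theory

**5.1. THEOREM.** *Let $p^*$ be a regular equilibrium. If its index is $-1$, it is unlearnable under every theory that is regular at $p^*$. If its index is $+1$, it is learnable under some affine theory that is regular at $p^*$. With two players, this theory can be taken to be the sophisticated theory of another game.*

*Proof.* The determinants of the two matrices in Theorem 3.3 have product $\det(I-B)$. If this is negative, one of the matrices has a negative eigenvalue, and Theorem 3.3(b) applies.

Suppose the index is $+1$. Any matrix $A$ is realized, with $\theta^\circ=\theta^*$, by the theory
$$v(p)=u(p^*)+H^{-1}A(p-p^*).$$
Sourour (1986) proved that a nonscalar invertible real matrix is a product of two real matrices with arbitrarily prescribed real eigenvalues, provided that the product of all these eigenvalues is its determinant. Hence a matrix with positive determinant is a product of two positive stable matrices, unless it is a negative multiple of $I$. The matrix $I-B$ has unit diagonal, so $I-B=W_1W_2$ with both factors positive stable. Take $A=I-W_1$.

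Now let $n=2$. We seek $A$ with zero diagonal blocks, since $v$ is then the sophisticated theory of the game with payoffs $s_j\cdot v_j(s)$. Let $B_1,A_1$ denote the upper right blocks of $B,A$, and $B_2,A_2$ the lower left blocks. If $B_1=0$, take $A=0$.

Otherwise let $r$ be the rank of $B_1$, and write $B_1=XY$ with $X$ injective on $\mathbb R^r$ and $Y$ onto $\mathbb R^r$. Put $W=I-YB_2X$, so that $\det W=\det(I-B)>0$. Given any $r\times r$ matrices $K_1,K_2$, set $A_1=XK_1Y$ and choose $A_2$ with $YA_2X=K_2$. The nonzero eigenvalues of $A$ are square roots of eigenvalues of $K_2K_1$. The eigenvalues $z\ne1$ of $(I-A)^{-1}(I-B)$ satisfy
$$\det\big[(z-1)^2I-(I-W-zK_2)(I-zK_1)\big]=0 .$$

If $W=W_1W_2$ with positive stable factors, take $K_1=0$ and $K_2=2I-W_1-W_2$. Then $A$ is nilpotent and the bracket is $(zI-W_1)(zI-W_2)$, as required.

In the remaining case $W=-cI$ with $c>0$, and $r$ is even. Identify $\mathbb R^r$ with $\mathbb C^{r/2}$, and let $K_1,K_2$ be complex scalars with product $\mathrm i$. The eigenvalues of $A$ then have real part at most $1/\sqrt2$. The bracket becomes
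$$(1-\mathrm i)z^2+\big(K_2+(1+c)\mathrm i/K_2-2\big)z-c .$$
The middle coefficient takes every complex value as $K_2$ varies. Since $-c/(1-\mathrm i)$ is not real, it has a square root $z_0$ with positive real part. Choose $K_2$ to make $z_0$ a double root. The roots of the real determinant are then $z_0$ and $\bar z_0$. ∎

**5.2. Remarks.** When all equilibria are regular their indices sum to $+1$, so some equilibrium is learnable under some theory. The theory constructed here depends on the equilibrium. With three or more players it may also suppose that a player responds to what is expected of him.

The link between index and stability is known for deterministic adjustment dynamics. See Demichelis and Germano (2000) for necessity, and Du (2026) for a construction of stabilizing dynamics. In Theorem 5.1 the adjustment must be generated by Bayes' rule and myopic optimization.

## 6. Conclusion

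For the games studied here, the two demands in Jordan's second reservation do different work. Sophistication together with a common prior makes every regular equilibrium locally learnable. Sophistication alone makes learnable only those hyperbolic equilibria that naive players can already learn. The general convergence of sophisticated learning thus depends on an agreement among the players which, at the remaining hyperbolic equilibria, their shared experience does not restore.

We have not treated patient players, uncertainty about the interaction payoffs $g$, or players who allow for the possibility that their priors differ. Whether the equivalence with fictitious play extends to those cases remains open.

## Appendix

This appendix proves Theorem 3.3. Put
$$N=(I-A)^{-1},\qquad Gf=\nabla f(\theta^\circ),\qquad f^*=p^*+\Lambda(p^*).$$
The function $f^*$ is strongly concave, with its maximum at $\theta^\circ$ and Hessian $-H$ there. The maps $\Lambda$ and $\Psi$ are smooth. With moments taken under $\mu_f$,
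$$D_f\Psi\,\psi=\operatorname{Cov}\big(q(\theta+v(e)),\psi(\theta)\big),\qquad D_e\Psi=\mathbb E\big[\nabla^2L(\theta+v(e))\big]Dv(e). \tag{A1}$$
The letter $C$ denotes constants that do not depend on dates or states.

**A.1. LEMMA.** *There are a closed ball $V$ about $p^*$ and $\rho_0>0$ such that, for large $t$ and $\|y\|<\rho_0$, the belief $t(f^*+y)$ has exactly one forecast $E_t(y)$ in $V$. The map $E_t$ is smooth. As $(t,y)\to(\infty,0)$, $E_t(y)\to p^*$ and $DE_t(y)\to NG$ in operator norm.*

*Proof.* We use Laplace's method. Let $(t,y,e)\to(\infty,0,p^*)$ and put $f=f^*+y$. Then $\nabla^2f\le-cI$ for a fixed $c>0$, and the maximizer $m$ of $f$ tends to the interior point $\theta^\circ$.

Under $\mu_{tf}$, the variable $z=\sqrt t(\theta-m)$ has density proportional to $\exp\{t[f(m+z/\sqrt t)-f(m)]\}$. This function is at most $e^{-c|z|^2/2}$ and converges pointwise to $e^{-z\cdot Hz/2}$. So all moments of $z$ converge to those of the centered normal law with covariance $H^{-1}$.

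Uniformly over $\|\psi\|\le1$,
$$\sqrt t\,(\psi(\theta)-\psi(m))=G\psi\cdot z+o(1)(|z|+|z|^2).$$
The same expansion holds for $q(\theta+v(e))$, with leading term $Hz$. By (A1), at the point $(tf,e)$,
$$\Psi\to p^*,\qquad D_e\Psi\to A,\qquad tD_f\Psi\to HH^{-1}G=G .$$
Hence, for a small ball $V$, the map $e\mapsto e+N(\Psi(tf,e)-e)$ eventually has Lipschitz constant at most $\frac12$ on $V$ and moves $p^*$ by $o(1)$. It has a unique fixed point in $V$, which tends to $p^*$. The implicit function theorem gives the rest. ∎

**A.2. The Local Process.** Put $x_t=(f^i_t-tf^*)_i\in\mathcal F^n$, with the maximum norm. Given $\rho\le\rho_0$, the *local process* follows (2.2) with $e^i_t=E_t(x^i_t/t)$, and *exits* at the first date at which $\|x_t\|\ge\rho t$. Let $\phi_t(x)$ be the probability that it never exits when started from $x$ at date $t$. Reducing $\rho$ cannot increase $\phi_t$. Before exit,
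$$x^i_{t+1}=x^i_t+s_t-p^*+\Lambda\big(E_t(x^i_t/t)\big)-\Lambda(p^*). \tag{A2}$$
Writing $\iota w=(w,\dots,w)$ and separating out the conditional mean gives
$$x_{t+1}=x_t+F_t(x_t/t)+\iota(s_t-p_t). \tag{A3}$$
By Lemma A.1, $F_t(0)\to0$, and $DF_t(y)\to M$ as $(t,y)\to(\infty,0)$, where
$$(Mz)^i=Rz^i+\sum_jP_jBNGz^j,\qquad R=D\Lambda(p^*)NG,$$
and $P_j$ projects onto player $j$'s coordinates. Both $M$ and $R$ have finite rank.

Note that $G\,D\Lambda(p^*)=-A$ and $Gw=w$ for $w\in\mathbb R^d$. This yields the following facts.

(i) We have $(Mz)^i-(Mz)^j=R(z^i-z^j)$. The nonzero eigenvalues of $R$ are those of $-AN=I-N$.

(ii) We have $M\iota=\iota R'$, where $R'=(D\Lambda(p^*)+B)NG$. Moreover $GR'=[I-(I-B)N]G$, and the nonzero eigenvalues of $R'$ are those of $I-(I-B)N$.

An eigenvector of $M$ either lies in the diagonal $\iota\mathcal F$ or has two different coordinates. So every eigenvalue of $M$ is an eigenvalue of $R'$ or of $R$.

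We also need a standard renorming. Suppose the spectrum of a bounded operator $Q$ has real part less than $b$, and choose $b_0<b$ with the same property. In the equivalent norm $\sup_{r\ge0}e^{-b_0r}\|e^{rQ}z\|$, the operator $I+Q/t$ has norm at most $1+b/t$ for large $t$. If instead the spectrum has real part greater than $b$, the same construction for $-Q$ gives a norm in which $I+Q/t$ expands by at least $1+b/t$.

**A.3. LEMMA.** *Under the hypothesis of Theorem 3.3(a), take $\rho=\rho_0$. There is $\rho_1>0$ such that for each $\varepsilon>0$ there is $T$ with the following property. If $t_0\ge T$ and $\|x_{t_0}\|<\rho_1t_0$, then with probability at least $1-\varepsilon$ the local process never exits and $x_t/t\to0$. Under the hypothesis of (c), the same holds for $x_{t_0}\in\iota\mathcal F$.*

*Proof.* By (i) and (ii), the spectrum of $M$ has real part less than one. In case (c) this is true on $\iota\mathcal F$, which the process never leaves, and we work in that subspace.

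Choose $\eta\in(0,\frac12)$ and an equivalent norm $|\cdot|$ with $|I+M/t|\le1+(1-2\eta)/t$ for large $t$. Choose $r>0$ so that the ball $|y|\le2r$ lies in $\|y\|<\rho_0$, and $|DF_t-M|\le\eta$ on it for large $t$. Put
$$W_t=\sum_{t_0\le\tau<t}\iota(s_\tau-p_\tau),\qquad y_t=(x_t-W_t)/t .$$
While $|y_t|\le r$ and $|W_t|\le rt$, (A3) gives
$$(t+1)|y_{t+1}|\le(t+1-\eta)|y_t|+\kappa_t,\qquad\kappa_t=|F_t(0)|+C|W_t|/t .$$
If $T$ is large, Azuma's inequality and a union bound show that, with probability at least $1-\varepsilon$, we have $|W_t|\le rt$ and $\kappa_t\le\eta r$ for all $t\ge t_0$. Also $\kappa_t\to0$ almost surely.

Choose $\rho_1$ small enough to ensure $|y_{t_0}|\le r$. On the event just described, $|y_t|\le r$ for all $t$ by induction. Moreover $y_t\to0$, because $\sum\eta/(t+1)$ diverges. ∎

Parts (a) and (c) of the theorem follow with $U=\{f:\|f-Tf^*\|<\rho_1T\}$. Equations (2.1) and (2.2) do not involve the date, so we may call the first period $T$. Before exit, the forecast nearest to $p^*$ is the one in $V$.

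We turn to (b). For a finite-rank operator $Q$, let $\Pi_Q$ be the spectral projection for its eigenvalues with real part greater than one. A linear map that intertwines two such operators also intertwines these projections.

**A.4. LEMMA.** *Suppose $\Pi_Q\ne0$, and let $\alpha>0$. There are an equivalent norm $|\cdot|$, a nonempty open cone $\mathcal C$ on which $|z|=|\Pi_Qz|$, and constants $a>1$, $\eta>0$, with the following properties. The cone contains every $z\ne0$ with $\|z\|\le\alpha\|\Pi_Qz\|$. If $t$ is large, $z\in\mathcal C$ and $|w|\le\eta|z|$, then $z'=z+(Qz+w)/t$ satisfies*
$$z'\in\mathcal C,\qquad(1+a/t)|z|\le|z'|\le2|z| .$$

*Proof.* Choose $1<b<b'$ below the real parts of the eigenvalues in question. Renorm the range of $\Pi_Q$ so that $I+Q/t$ expands by at least $1+b'/t$, and its kernel so that $I+Q/t$ has norm at most $1+b/t$. Put
$$|z|=\max\{|\Pi_Qz|,|z-\Pi_Qz|\},\qquad\mathcal C=\{z:|z-\Pi_Qz|<|\Pi_Qz|\}.$$
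Scaling down the norm on the kernel makes $\mathcal C$ contain the required vectors.

Take $\eta=(b'-b)/2$ and $a=b+\eta$. Then $|\Pi_Qz'|\ge(1+a/t)|z|>|z'-\Pi_Qz'|$. The upper bound holds for large $t$. ∎

The next lemma compares two states that are far apart in an unstable direction.

**A.5. LEMMA.** *Suppose $\Pi_M\ne0$, and let $\alpha>0$. There is $K$ such that, for small $\rho$ and large $t_0$,*
$$\phi_{t_0}(x)+\phi_{t_0}(x')\le\tfrac32$$
*whenever $z=x-x'$ satisfies $K\le\|z\|\le\alpha\|\Pi_Mz\|$.*

*Proof.* Apply Lemma A.4 to $M$. Run the two local processes together, coupling $s_t$ and $s'_t$ maximally in each period. With $z_t=x_t-x'_t$, Lemma A.1 shows that the conditional probability of $s_t\ne s'_t$ is at most $C|z_t|/t$. Define
$$W_t=\sum_{t_0\le r<t}\iota\big((s_r-p_r)-(s'_r-p'_r)\big),\qquad y_t=z_t-W_t .$$
The martingale $W_t$ takes values in a finite-dimensional space.

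Take $\rho$ small and $t_0$ large enough that $|DF_t-M|\le\eta/4$ on the ball of radius $\rho$. Fix $\beta\in(0,1)$ with $\beta|M|\le\eta/2$. Let $\tau$ be the first date at which either process exits or $|W_t|>\beta|y_t|$. For $t<\tau$, (A3) gives
$$y_{t+1}=y_t+(My_t+w_t)/t,\qquad|w_t|\le\eta|y_t| .$$
Hence $(1+a/t)|y_t|\le|y_{t+1}|\le2|y_t|$ for $t<\tau$. For these dates we also have $(1-\beta)|y_t|\le|z_t|\le Ct$. Since $a>1$, the time $\tau$ is bounded.

For $t<\tau$, the conditional second moment of $W_{t+1}-W_t$ is at most
$$C|y_t|/t\le C(|y_{t+1}|-|y_t|).$$
For $m\ge0$, let $\tau_m$ be the earlier of $\tau$ and the first date at which $|y_t|\ge2^{m+1}|z|$. Then $|y_{\tau_m}|\le2^{m+2}|z|$, and summing the second moments gives $\mathbb E|W_{\tau_m}|^2\le C2^m|z|$.

Suppose that $|W_\tau|>\beta|y_\tau|$, and choose $m$ with $2^m|z|\le|y_\tau|<2^{m+1}|z|$. Then $\tau_m=\tau$ and $|W_{\tau_m}|>\beta2^m|z|$. By Chebyshev's inequality, this event has probability at most
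$$\sum_{m\ge0}\frac{C}{\beta^22^m|z|},$$
which is at most $\frac12$ if $K$ is large. So with probability at least $\frac12$, one of the processes exits at $\tau$. ∎

We also need to transfer small sets of posteriors back to small sets of priors. Call $Z\subset\mathcal F$ *thin* if there is a nonempty open cone that contains no difference of two points of $Z$.

**A.6. LEMMA.** *Fix a finite history and a thin set $Z$. The priors whose posterior after this history lies in $Z$, under some selection rule, form a negligible set.*

*Proof.* A Gaussian measure of full support has a dense linear space of translations that preserve its null sets, the Cameron–Martin space (Bogachev, 1998). By Fubini's theorem, a Borel set is null if it meets every translate of some finite-dimensional subspace of that space in a Lebesgue null set. Since $\mathcal F$ is separable, this test may be applied locally. A relatively closed subset of an open set is a countable union of closed sets, so it is negligible if it is null for each such measure.

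Call a smooth map $\Phi$ from an open subset of $\mathcal F$ to $\mathcal F$ a *chart* if its derivative is everywhere invertible. We claim that for each history there are countably many charts such that, for every prior $f$ outside a negligible set, each attainable posterior equals $\Phi(f)$ for one of them.

The identity serves for the empty history. For the inductive step, take a chart $\Phi$ and a next profile $s$, and put
$$\Gamma(f,e)=e-\Psi(\Phi(f),e),\qquad\chi(e)=\det\big(I-\Sigma(e)Dv(e)\big).$$
The polynomial $\chi$ equals one at $e=0$, so its zero set is null. Call $f$ *bad* if, at some solution $e$ of $\Gamma(f,e)=0$, either $D_e\Gamma$ is singular or $\chi(e)=0$. The bad set is relatively closed because $\Delta$ is compact.

We show that the bad set is null. The derivative $D_f\Gamma$ is onto $\mathbb R^d$. Indeed, by (A1) the direction $\psi=w\cdot q(\,\cdot+v(e))$ gives $D_f\Psi\,\psi=\operatorname{Var}(q)w$. This variance matrix is nonsingular, since $q$ is a local diffeomorphism and the belief has a positive density. By compactness, near any given $f$ there is a finite-dimensional subspace $Y$ of the Cameron–Martin space on which $D_f\Gamma$ is onto for all $e\in\Delta$.

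Over each translate of $Y$, the solutions $(f,e)$ then form a smooth manifold of dimension $\dim Y$. Its projection to $f$ is critical exactly where $D_e\Gamma$ is singular, so Sard's theorem disposes of the first kind of bad point. Its projection to $e$ is a submersion. Hence $\{\chi=0\}$ is null in the manifold and has a null projection to $f$. The bad set is therefore negligible.

If $f$ is not bad, each of its solutions extends to a locally unique smooth branch $e(\cdot)$. Countably many branches cover all such pairs $(f,e)$, by separability. Along a branch the next posterior is $\Phi(f)+s+\Lambda(e(f))$, with derivative
$$\big[I+D\Lambda\,(D_e\Gamma)^{-1}D_f\Psi\big]D\Phi .$$
The bracket is invertible if and only if the $d\times d$ matrix $D_e\Gamma+D_f\Psi\,D\Lambda$ is. By (A1) this matrix equals
$$I-\big(\mathbb E\,\Sigma(q)+\operatorname{Var}(q)\big)Dv(e)=I-\Sigma(e)Dv(e).$$
The equality is the law of total variance, since types are independent and the predicted distribution of $s$ is therefore the mixed profile $e$. The determinant is $\chi(e)\ne0$. So each branch, restricted to where $\chi\ne0$, gives a chart. This proves the claim.

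Finally, we may assume that $Z$ is closed, since its closure is thin with the same cone $\mathcal C$. Given a chart $\Phi$ and a point $f_0$ of its domain, choose $y$ in the Cameron–Martin space with $D\Phi(f_0)y\in\mathcal C$. On a small ball about $f_0$, the vector $D\Phi(f)y$ stays in a convex subset of $\mathcal C$. Within that ball, each line parallel to $y$ therefore meets $\Phi^{-1}(Z)$ at most once. So $\Phi^{-1}(Z)$ is negligible. ∎

**A.7. Proof of Theorem 3.3(b).** In each case below we fix a small $\rho$, independently of the priors. Given $\rho$, (2.2) and the strong law provide $\delta>0$ with the following property. On almost every path with $\limsup_t\max_i|e^i_t-p^*|<\delta$, eventually all forecasts lie in $V$ and $\|x_t\|<\rho t$.

Suppose that (3.1) fails. Then, for some large date, the event $\Omega$ that these two conditions hold from that date onward has positive probability. Paths in $\Omega$ follow the local process, so on $\Omega$ the conditional probability of $\Omega$ at a later date $t$ is at most $\phi_t(x_t)$. Lévy's zero–one law gives
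$$\phi_t(x_t)\to1\quad\text{with positive probability.} \tag{A4}$$

*Case 1: $N(I-B)$ has an eigenvalue with negative real part.* Then $I-(I-B)N$ has an eigenvalue with real part greater than one. By (ii) and the identity $Gw=w$, some coordinate unit vector $w\in\mathbb R^d$ has $\Pi_M\iota w\ne0$. Both $w$ and $0$ are pure profiles. Apply Lemma A.5 with $\alpha=2/\|\Pi_M\iota w\|$, and fix an integer $m\ge2K$.

From any state, compare $m$ consecutive plays of $w$ with $m$ consecutive plays of $0$. Every profile has probability at least some fixed $c>0$ in every period. If either sequence causes an exit, then $\phi_t\le1-c^m$.

Otherwise, by (A2) and Lemma A.1, the resulting states differ by $m(\iota w+r)$, where $\|r\|$ is as small as we please for small $\rho$ and large $t$. Lemma A.5 applies to these states, and their exit probabilities sum to at least $\frac12$. In either event $\phi_t\le1-c^m/2$ at every state. So (A4) is impossible, whatever the priors.

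*Case 2: $I-A$ has an eigenvalue with negative real part.* Then so does $N$, and $\Pi_R\ne0$ by (i). Apply Lemma A.4 to $R$ to obtain a cone $\mathcal C\subset\mathcal F$ and a norm $|\cdot|$. For $\zeta\in\mathcal C$ and $z=(\zeta,0,\dots,0)$, (i) gives
$$\Pi_R\zeta=(\Pi_Mz)^1-(\Pi_Mz)^2 .$$
Hence $\|z\|\le\alpha\|\Pi_Mz\|$ for a fixed $\alpha$. Let $K$ be given by Lemma A.5 for this $\alpha$.

We claim that there is $\gamma>0$ such that, for small $\rho$ and large $t_0$,
$$\phi_{t_0}(x)+\phi_{t_0}(x')\le2-\gamma/2\quad\text{whenever }x-x'=(\zeta,0,\dots,0),\ \zeta\in\mathcal C, \tag{A5}$$
however small $\zeta$ may be.

Feed the same sequence of profiles to both processes. By (A2), they continue to differ only in the first coordinate. For small $\rho$ and large $t_0$, that difference obeys
$$\zeta_{t+1}=\zeta_t+(R\zeta_t+w_t)/t,\qquad|w_t|\le\eta|\zeta_t| .$$
Stop at the first date $\tau$ at which $\|\zeta_t\|\ge K$ or either process exits. By Lemma A.4, $\zeta_t$ stays in $\mathcal C$, the time $\tau$ is bounded, and
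$$\sum_{t_0\le t<\tau}|\zeta_t|/t\le\sum_{t_0\le t<\tau}\big(|\zeta_{t+1}|-|\zeta_t|\big)\le CK .$$
At date $t$, the log probabilities that the two processes assign to any profile differ by at most $C|\zeta_t|/t$. Each stopped sequence is therefore at least $\gamma=e^{-CK}$ times as likely from $x'$ as from $x$. At the end of each stopped sequence the two exit probabilities sum to at least $\frac12$, either by Lemma A.5 or because an exit has occurred. Summing over stopped sequences proves (A5).

Now fix the priors and selection rules of players $2,\dots,n$. A history $h$ leading to a large date $t$ determines $x^2_t,\dots,x^n_t$. By (A5), the set
$$Z_h=\{f\in\mathcal F:\phi_t(f-tf^*,x^2_t,\dots,x^n_t)>1-\gamma/4\}$$
is thin. If (A4) holds, then player 1's posterior after some history $h$ lies in $Z_h$. There are countably many finite histories, so by Lemma A.6 his prior lies in a negligible set that does not depend on his selection rule. ∎

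## References

Benaïm, M., and Hirsch, M. W. (1999). "Mixed Equilibria and Dynamical Systems Arising from Fictitious Play in Perturbed Games," *Games Econ. Behav.* **29**, 36–72.

Bogachev, V. I. (1998). *Gaussian Measures*. Providence: American Mathematical Society.

Brascamp, H. J., and Lieb, E. H. (1976). "On Extensions of the Brunn–Minkowski and Prékopa–Leindler Theorems, Including Inequalities for Log Concave Functions, and with an Application to the Diffusion Equation," *J. Funct. Anal.* **22**, 366–389.

Demichelis, S., and Germano, F. (2000). "On the Indices of Zeros of Nash Fields," *J. Econ. Theory* **94**, 192–217.

Du, S. (2026). "A Note on Learnable Nash Equilibrium," arXiv:2606.22701.

Foster, D. P., and Young, H. P. (2001). "On the Impossibility of Predicting the Behavior of Rational Agents," *Proc. Natl. Acad. Sci. USA* **98**, 12848–12853.

Frick, M., Iijima, R., and Ishii, Y. (2020). "Misinterpreting Others and the Fragility of Social Learning," *Econometrica* **88**, 2281–2328.

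Fudenberg, D., and Kreps, D. M. (1993). "Learning Mixed Equilibria," *Games Econ. Behav.* **5**, 320–367.

Hart, S., and Mas-Colell, A. (2003). "Uncoupled Dynamics Do Not Lead to Nash Equilibrium," *Amer. Econ. Rev.* **93**, 1830–1836.

Hofbauer, J., and Hopkins, E. (2005). "Learning in Perturbed Asymmetric Games," *Games Econ. Behav.* **52**, 133–152.

Jordan, J. S. (1991). "Bayesian Learning in Normal Form Games," *Games Econ. Behav.* **3**, 60–81.

Jordan, J. S. (1993). "Three Problems in Learning Mixed-Strategy Nash Equilibria," *Games Econ. Behav.* **5**, 368–386.

Kalai, E., and Lehrer, E. (1993). "Rational Learning Leads to Nash Equilibrium," *Econometrica* **61**, 1019–1045.

McKelvey, R. D., and Palfrey, T. R. (1995). "Quantal Response Equilibria for Normal Form Games," *Games Econ. Behav.* **10**, 6–38.

Murooka, T., and Yamamoto, Y. (2023). "Higher-Order Misspecification and Equilibrium Stability," OSIPP Discussion Paper DP-2023-E-002, Osaka University.

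Murooka, T., and Yamamoto, Y. (2025). "Bayesian Learning When Players Are Misspecified about Others," ISER Discussion Paper 1284, University of Osaka.

Nyarko, Y. (1998). "Bayesian Learning and Convergence to Nash Equilibria without Common Priors," *Econ. Theory* **11**, 643–655.

Pemantle, R. (1990). "Nonconvergence to Unstable Points in Urn Models and Stochastic Approximations," *Ann. Probab.* **18**, 698–712.

Sourour, A. R. (1986). "A Factorization Theorem for Matrices," *Linear Multilinear Algebra* **19**, 141–147.
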